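\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\pp}{\pi\pi}
\newcommand{\dpp}{\mathit{dual}\,\pi\pi}
\newcommand{\Mp}{\mathrm{M}^{+}}
\newcommand{\Mm}{\mathrm{M}^{-}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Zrel}{\textup{\v{Z}}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Le}{\mathrm{Le}}
\newcommand{\Low}{\mathrm{Low}}

\title{A Short Proof of the Dichotomy for\\ Quantified Ord-Horn Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
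A temporal structure consists of finitely many relations on $\Q$ that are first-order definable from the order. Its quantified constraint satisfaction problem asks for the truth of sentences built from these relations by conjunction and both quantifiers. Rydval, Semani\v{s}inov\'a and Wrona proved that within the Ord-Horn fragment this problem is in P or coNP-hard, and they located the border.

We give a short proof of their theorem. The tractable cases they discovered, among them $(\Q;x=y\Rightarrow x\geq z)$, are solved by four propagation rules and verified by one invariant. On the hardness side, one primitive positive formula replaces their arity reduction and case analysis. It shows that $x=y\Rightarrow x\geq z$ becomes coNP-hard when combined with any temporal relation, Ord-Horn or not, that is not preserved by the operation $\pp$. Like the original proof, ours uses two earlier theorems on Guarded Ord-Horn structures. Both are proved in an appendix.
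\end{abstract}

\section{Introduction}

Let $\B$ be a structure with a finite relational signature. An instance of the \emph{quantified constraint satisfaction problem} $\QCSP(\B)$ is a conjunction of atomic formulas in which every variable is bound existentially or universally. The task is to decide whether this sentence is true in $\B$. Without universal quantifiers, this is the constraint satisfaction problem (CSP) of $\B$.

A structure with domain $\Q$ is \emph{temporal} if its relations are first-order definable in $(\Q;<)$. Bodirsky and K\'ara classified the CSPs of all temporal structures~\cite{BK10}. For QCSPs, classifications are known for subclasses, such as the structures definable from equality alone~\cite{BC10,ZMW23} and the Ord-Horn structures~\cite{RSW24}. This paper is about the latter.

\subsection{Ord-Horn}

An \emph{Ord-Horn} (OH) formula~\cite{NB95} is a conjunction of clauses
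\[
\neg\theta \qquad\text{and}\qquad \theta\Rightarrow u\geq v,
\]
where $\theta$ is a possibly empty conjunction of equalities between variables. Clauses of the first kind are \emph{negative}. A relation is OH if an OH formula defines it, and a structure is OH if all its relations are. Two central examples are
\[
\Mp(x,y,z)\;:\Leftrightarrow\;(x=y\Rightarrow x\geq z)
\qquad\text{and}\qquad
\Mm(x,y,z)\;:\Leftrightarrow\;(x=y\Rightarrow x\leq z).
\]

The \emph{Guarded Ord-Horn} (GOH) formulas~\cite{CW12} are generated from inequalities $x\leq y$, negative clauses, and \emph{strict clauses}
\[
x\neq x_1\vee\dots\vee x\neq x_k\vee x<y\vee y\neq y_1\vee\dots\vee y\neq y_\ell \qquad (k,\ell\geq 0)
\]
by conjunction and by \emph{guarding}, which turns $\psi$ into\footnote{The guards form a conjunction, as in \cite[Definition~8]{Wro21}. The disjunction at this place in the first arXiv version of~\cite{RSW24} is a misprint.}
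\[
x_1\leq y_1\wedge\dots\wedge x_k\leq y_k\wedge(x_1\neq y_1\vee\dots\vee x_k\neq y_k\vee\psi).
\]
A structure is GOH if all its relations have GOH definitions. The following two results predate the classification. We quote the second in the form given in \cite[Theorem~2]{RSW24}.

\begin{theorem}[Chen and Wrona~\cite{CW12}]\label{thm:goh}
The QCSP of every GOH structure is in P.
\end{theorem}

\begin{theorem}[Wrona~\cite{Wro14}]\label{thm:nogoh}
If an OH structure $\B$ is not GOH, then $\QCSP(\B)$ is coNP-hard, or one of $\Mp,\Mm$ has a primitive positive definition in $\B$.
\end{theorem}

These results say nothing about the complexity of structures that define $\Mp$ or $\Mm$. Even $\QCSP(\Q;\Mp)$ remained open until the work of Rydval, Semani\v{s}inov\'a and Wrona~\cite{RSW24}. Their answer involves the binary operation $\pp$ of~\cite{BK10} and its dual, which we recall in Section~\ref{sec:temporal}.

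\subsection{Contributions}

We give new proofs of both halves of~\cite{RSW24}, which contains the only earlier proof known to us. The first half is the algorithm.

\begin{theorem}[\cite{RSW24}]\label{thm:ptime}
The QCSP of every OH structure preserved by $\pp$ is in P.
\end{theorem}

The algorithm in~\cite{RSW24} saturates an instance using a CSP oracle. Its correctness proof introduces a six-rule proof system that can derive exponentially many facts, simulates this system by the algorithm, and characterizes through derivations all equalities that occur in a play. In Section~\ref{sec:easy} we instead compute lower bounds for the variables in one backward pass, by Horn propagation. The propagated sets themselves provide an invariant for the existential player, so none of those three steps is needed. We keep two ideas from~\cite{RSW24}: giving all later universal variables one common value, and letting the existential player move as low as possible while avoiding unforced ties. The treatment of universal variables also resembles the evaluation of quantified Boolean Horn formulas~\cite{KKS88}.

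The second half is hardness. The next theorem was proved in~\cite{RSW24} for OH structures.

\begin{theorem}\label{thm:hard}
If a temporal structure $\B$ primitively positively defines $\Mp$ and is not preserved by $\pp$, then $\QCSP(\B)$ is coNP-hard.
\end{theorem}

The original argument reduces to relations of arity at most four and then distinguishes thirteen cases. These lead either to the PSPACE-hardness theorem of~\cite{ZMW23} or to a definition of
\[
\Zrel(x_1,y_1,x_2,y_2)\;:\Leftrightarrow\;(x_1\neq y_1\vee x_2\neq y_2)\wedge y_1<y_2 .
\]
In Section~\ref{sec:hard} we define $\Zrel$ by one formula that works in every arity. The final reduction from there is a variant of the one in~\cite{RSW24}, which builds on the constraint chains of~\cite{ZMW23}; see also~\cite{BC10}.

The four theorems together give the classification.

\begin{theorem}[{\cite[Theorem~5]{RSW24}}]\label{thm:main}
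If an OH structure $\B$ is GOH, is preserved by $\pp$, or is preserved by $\dpp$, then $\QCSP(\B)$ is in P. For every other OH structure $\B$, the problem $\QCSP(\B)$ is coNP-hard.
\end{theorem}

\begin{proof}
Replacing $\B$ by its image under $q\mapsto -q$ keeps it OH and does not change its QCSP. It exchanges $\Mp$ with $\Mm$ and $\pp$ with $\dpp$. So the first assertion follows from Theorems~\ref{thm:goh} and~\ref{thm:ptime}. For the second, Theorem~\ref{thm:nogoh} and this symmetry allow us to assume that $\B$ primitively positively defines $\Mp$. Now apply Theorem~\ref{thm:hard}.
\end{proof}

Theorems~\ref{thm:goh} and~\ref{thm:nogoh} are cited without proof in~\cite{RSW24}, so Sections~\ref{sec:prelim}--\ref{sec:hard} replace the whole argument of that paper. For completeness, Appendix~\ref{app} proves these two theorems as well. With it, the only outside result used, beyond elementary facts about $(\Q;<)$, is the NP-completeness of \textsc{Set Splitting}.

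\section{Preliminaries}\label{sec:prelim}

\subsection{Formulas and games}

We write $[n]=\{1,\dots,n\}$. A \emph{quantified primitive positive} (qpp) formula is built from atomic formulas, including $x=y$ and $\bot$, using $\wedge$, $\exists$ and $\forall$. It is \emph{primitive positive} (pp) if $\forall$ does not occur. In a hardness proof for $\QCSP(\B)$ we may use any finite set of relations that are qpp-definable in $\B$, since their definitions can be substituted in polynomial time.

We read a prenex sentence as a game. The \emph{existential player} (EP) and the \emph{universal player} (UP) assign values to their variables in the order of the prefix, and the EP wins if the quantifier-free part is satisfied. A \emph{position} is an assignment to an initial segment of the variables. It is \emph{winning} if it makes the rest of the sentence true. From a winning position, every move of the UP and some move of the EP, depending on whose turn it is, leads to a winning position.

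\subsection{Temporal relations}\label{sec:temporal}

We name the coordinates of a relation $R$ by a nonempty set $X$ of variables, view tuples as maps $X\to\Q$, and also write $R$ for the corresponding atomic formula. The symbol $\models$ denotes entailment over $(\Q;<)$. Whether a tuple belongs to a temporal relation depends only on how it orders $X$. We may therefore move its values in any order-preserving way.

For a nonempty set $A$ of variables, $\const(A)$ says that all variables in $A$ are equal. An \emph{M-clause} is a formula
\[
A\to z\;:\Leftrightarrow\;(\const(A)\Rightarrow x\geq z),
\]
where the choice of $x\in A$ does not matter. For example, $\Mp(x,y,z)$ is $\{x,y\}\to z$.

An operation $g\colon\Q^2\to\Q$ \emph{preserves} $R$ if $g(r,s)\in R$ for all $r,s\in R$, where $g$ is applied coordinatewise. It preserves a structure if it preserves all its relations. We fix an operation $\pp$ such that
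\[
\pp(a,b)\leq\pp(a',b')\quad\text{iff}\quad (a\leq 0\text{ and }a\leq a')\ \text{ or }\ (a,a'>0\text{ and }b\leq b'),
\]
and put $\dpp(a,b)=-\pp(-a,-b)$. Thus $\pp(r,s)$ places the variables with $r\leq 0$ at the bottom, ordered as in $r$, and the others above them, ordered as in $s$. Dually, $\dpp(r,s)$ places the variables with $r\geq0$ at the top, ordered as in $r$, and the others below them, ordered as in $s$.

The first lemma is the standard fact that injective monotone operations preserve OH relations; compare \cite[Proposition~8 and Lemma~10]{RSW24}. It applies to $\max$, $\min$, $\pp$ and $\dpp$.

\begin{lemma}\label{lem:mix}
Let $R$ be OH, let $r,s\in R$, and let $g\colon\Q^2\to\Q$ be nondecreasing in both arguments. Then some $t\in R$ satisfies all equalities common to $r$ and $s$, and all strict inequalities that hold in $g(r,s)$.
\end{lemma}

\begin{proof}
Let $t$ order the variables $x$ lexicographically by the triples $\big(g(r(x),s(x)),r(x),s(x)\big)$. An equality holds in $t$ if and only if it holds in both $r$ and $s$. An inequality $u\geq v$ that holds in both $r$ and $s$ holds in $t$. So $t$ satisfies every OH clause that $r$ and $s$ satisfy.
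\end{proof}

A \emph{level} of a tuple or position $t$ is a nonempty set $S=t^{-1}(c)$. Let $S^{\uparrow}$ be the set of variables on which $t$ exceeds $c$. The \emph{level condition} of $S$ is
\[
C_S\;:=\;\const(S)\wedge\bigwedge\nolimits_{x\in S,\;z\in S^{\uparrow}}x<z .
\]
A tuple satisfies all level conditions of $t$ if and only if it orders the variables as $t$ does. We say that $t$ is \emph{locally in} $R$ if each single level condition of $t$ holds in some tuple of $R$. The next lemma restates the description of $\pp$ by Bodirsky, Chen and Wrona \cite[Theorem~3.2]{BCW14} in the form we need.

\begin{lemma}\label{lem:local}
A temporal relation $R$ is preserved by $\pp$ if and only if it contains every tuple that is locally in $R$.
\end{lemma}

\begin{proof}
``$\Leftarrow$'' For $r,s\in R$, a level condition $C_S$ of $\pp(r,s)$ holds in $r$ if $r\leq 0$ on $S$, and in $s$ otherwise. So $\pp(r,s)$ is locally in $R$.

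``$\Rightarrow$'' Let $S_1,\dots,S_k$ be the levels of $t$ from bottom to top, and let $s_j\in R$ satisfy $C_{S_j}$. We construct $r_j\in R$ satisfying $C_{S_1},\dots,C_{S_j}$. Put $r_1=s_1$. Given $r_j$, shift it to be $0$ on $S_j$ and put $r_{j+1}=\pp(r_j,s_{j+1})$. This keeps $S_1,\dots,S_j$ as the lowest levels and orders the remaining variables as $s_{j+1}$ does. Finally, $r_k\in R$ gives $t\in R$.
\end{proof}

\begin{lemma}\label{lem:clauses}
Every OH relation $R$ preserved by $\pp$ is defined by a conjunction of M-clauses and formulas $\neg\const(A)$.
\end{lemma}

\begin{proof}
Let $t$ satisfy all formulas of these two kinds that $R$ entails. By Lemma~\ref{lem:local}, it suffices to show that $t$ is locally in $R$. Let $S$ be a level of $t$. Since $t$ violates $\neg\const(S)$, some tuple of $R$ is constant on $S$. For each $z\in S^{\uparrow}$, since $t$ violates $S\to z$, some tuple of $R$ is constant on $S$ and larger at $z$. Combine all these tuples, two at a time, by shifting them to be $0$ on $S$ and applying Lemma~\ref{lem:mix} with $g=\max$. The result lies in $R$ and satisfies $C_S$.
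\end{proof}

\section{The tractable case}\label{sec:easy}

In this section we prove Theorem~\ref{thm:ptime}. Let $\Phi$ be a prenex sentence whose quantifier-free part is a conjunction of M-clauses. We call its variables $1,\dots,n$, in the order of the prefix. Throughout the section, $x<y$ compares places in the prefix, and values are written $a(x)$ or $b(x)$.

Suppose that the variables in $[i]$ have been played, that those in a set $S$ share a value $c$, and that the UP plays only $c$ from now on. We compute a set $\Eq_i(S)$ of variables that then have to equal $c$, and a set $\Le_i(S)$ of variables that have to be at most $c$. For $S=\{i\}$, this yields a set $\Low(i)$ of unconditional lower bounds for $i$.

\begin{definition}\label{def:prop}
Proceed downwards for $i=n,\dots,1$. For $S\subseteq[i]$, let $(\Eq_i(S),\Le_i(S))$ be the least pair $(E,L)$ of sets of variables such that
\begin{enumerate}
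\item[(P1)] $E$ contains $S$ and all universal variables $y>i$;
\item[(P2)] if $A\to z$ is a clause of $\Phi$ and $A\subseteq E$, then $z\in L$;
\item[(P3)] if $x>i$ and $x\in L$, then $\Low(x)\subseteq L$;
\item[(P4)] if $x>i$, $x\in L$ and $\Low(x)\cap E\neq\emptyset$, then $x\in E$.
\end{enumerate}
Then put $\Low(i):=\Le_i(\{i\})\cap[i-1]$.
\end{definition}

These sets are monotone: for $j\leq i$, $T\subseteq[j]$ and $S\subseteq[i]$,
\begin{equation}\label{eq:mono}
S\subseteq\Eq_j(T)\quad\Longrightarrow\quad \Eq_i(S)\subseteq\Eq_j(T)\ \text{ and }\ \Le_i(S)\subseteq\Le_j(T).
\end{equation}
Indeed, the pair $(\Eq_j(T),\Le_j(T))$ then satisfies (P1)--(P4) for $i$ and $S$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} Compute $\Low(n),\dots,\Low(1)$. Reject if, for some universal variable $y$,
\begin{enumerate}
\item[(R1)] $\Low(y)\neq\emptyset$, or
\item[(R2)] $y\in\Le_y\big(\Eq_p(\{p\})\cap[y-1]\big)$ for some variable $p<y$.
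\end{enumerate}
Otherwise accept.
\end{minipage}}
\end{center}

The algorithm computes $O(n^2)$ pairs $(E,L)$, each by at most $2n$ insertions. It therefore runs in polynomial time.

\begin{example}
The instance in \cite[Example~14]{RSW24} has the prefix $\exists1\,\forall2\,\exists3\,\forall4\,\exists5$ and the clauses
\[
\{1,2\}\to5,\qquad\{4,5\}\to3,\qquad\{2,3\}\to4,\qquad\{3\}\to1,\qquad\{5\}\to1 .
\]
Here $\Low(5)=\Low(3)=\{1\}$. The set $\Eq_1(\{1\})$ starts as $\{1,2,4\}$ and gains first $5$ and then $3$ through (P2) and (P4). Since $4\in\Le_4(\{1,2,3\})$, test (R2) rejects.
\end{example}

\subsection{False instances}

We first check that the sets have their intended meaning.

\begin{lemma}\label{lem:sound}
Let $a\colon[i]\to\Q$ be a winning position with value $c$ on $S\subseteq[i]$. Extend it to $b\colon[n]\to\Q$ by letting the UP always play $c$ and the EP keep the position winning. Then $b=c$ on $\Eq_i(S)$ and $b\leq c$ on $\Le_i(S)$. In particular, $a(z)\leq a(i)$ for all $z\in\Low(i)$.
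\end{lemma}

\begin{proof}
We use downward induction on $i$. For $x>i$, the restriction of $b$ to $[x]$ is winning, so by induction $b(z)\leq b(x)$ for all $z\in\Low(x)$. Hence the sets $E=\{x\mid b(x)=c\}$ and $L=\{x\mid b(x)\leq c\}$ satisfy (P3) and (P4). They satisfy (P1) by the choice of $b$, and (P2) because $b$ satisfies all clauses. Thus they contain $\Eq_i(S)$ and $\Le_i(S)$, respectively. The last assertion is the case $S=\{i\}$.
\end{proof}

\begin{lemma}\label{lem:reject}
If Algorithm~1 rejects, then $\Phi$ is false.
\end{lemma}

\begin{proof}
Suppose that $\Phi$ is true, so that there are winning positions of every length. Let $y$ be universal.

If $z\in\Low(y)$, take a winning position on $[y-1]$ and give $y$ a smaller value than $z$. The new position is winning, contrary to Lemma~\ref{lem:sound}. So (R1) does not apply.

For $p<y$, take a winning position $a$ on $[p]$, put $c=a(p)$, and extend $a$ to $b$ as in Lemma~\ref{lem:sound}. Then $b=c$ on $S:=\Eq_p(\{p\})\cap[y-1]$. Restrict $b$ to $[y-1]$ and give $y$ the value $c+1$. This position is winning, so a second application of Lemma~\ref{lem:sound} gives $y\notin\Le_y(S)$. So (R2) does not apply.
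\end{proof}

\subsection{True instances}

\begin{lemma}\label{lem:accept}
If Algorithm~1 accepts, then $\Phi$ is true.
\end{lemma}

\begin{proof}
In a position $a\colon[i-1]\to\Q$ with $i$ existential, the EP moves as follows. If $\Low(i)$ is empty, she plays below all previous values. Otherwise, let $m$ be the largest value of $a$ on $\Low(i)$.
\begin{itemize}
\item If $i\in\Le_i(a^{-1}(m))$, she plays $m$.
\item If not, she plays above $m$ and below all previous values that exceed $m$.
\end{itemize}
We show by induction on $i$ that the following holds after move $i$, whatever the UP does. If $S$ is a level of the current position $a$, with value $c$ and first variable $p$, then
\begin{equation}\label{eq:inv}
S\subseteq\Eq_p(\{p\})\qquad\text{and}\qquad a(z)\leq c\ \text{ for all } z\in\Le_i(S)\cap[i].
\end{equation}
For $i=n$, this means that the EP wins. Indeed, if $A\to z$ is a clause and $A$ lies in one level $S$, then $z\in\Le_n(S)$ by (P1) and (P2), so the clause holds.

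\smallskip
\emph{Case 1: $S=\{i\}$.} The first part of \eqref{eq:inv} is trivial, and $\Le_i(S)\cap[i]\subseteq\Low(i)\cup\{i\}$. If $i$ is universal, then $\Low(i)$ is empty because (R1) does not apply. If $i$ is existential, then the strategy ensures $a(z)\leq a(i)$ for all $z\in\Low(i)$.

\smallskip
\emph{Case 2: $T:=S\setminus\{i\}$ is nonempty.} Then $T$ is a level of the previous position, with the same $c$ and $p$. We claim that
\[
S\subseteq\Eq_{i-1}(T).
\]
This follows from (P1) unless $i$ is existential and belongs to $S$. In that case the EP has repeated a value, so $m=c$, the set $\Low(i)$ meets $T$, and $i\in\Le_i(T)$. By \eqref{eq:mono} we have $i\in\Le_{i-1}(T)$, and (P4) gives the claim.

By the claim, \eqref{eq:mono}, and the induction hypothesis $T\subseteq\Eq_p(\{p\})$, we have
\[
S\subseteq\Eq_{i-1}(T)\subseteq\Eq_p(\{p\})\qquad\text{and}\qquad\Le_i(S)\subseteq\Le_{i-1}(T).
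\]
So \eqref{eq:inv} is inherited from the previous position, except possibly for $z=i$. It remains to show $a(i)\leq c$ when $i\in\Le_i(S)$ and $i\notin S$.

In this situation $S=T\subseteq\Eq_p(\{p\})\cap[i-1]$. If $i$ were universal, then (R2) would apply by \eqref{eq:mono}. So $i$ is existential. If $\Low(i)$ is empty, the EP has played below $c$. Otherwise, (P3) gives $\Low(i)\subseteq\Le_{i-1}(T)$, so $m\leq c$ by induction. If $m=c$, the EP would have played $c$, contrary to $i\notin S$. Hence $m<c$, and both of her possible moves lie below $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptime}]
An instance containing $\bot$ is false. In any other instance, replace each equality $x=y$ by $(\{x\}\to y)\wedge(\{y\}\to x)$, and each remaining constraint by its definition from Lemma~\ref{lem:clauses}. Then replace each $\neg\const(A)$ by $A\to w$, where $w$ is a new innermost universal variable. The resulting sentence is equivalent to the instance and has only M-clauses. By Lemmas~\ref{lem:reject} and~\ref{lem:accept}, Algorithm~1 decides it.
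\end{proof}

\section{The hard cases}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. A relation that is not preserved by $\pp$ yields level conditions that can be met separately but not together. We use $\Mp$ to switch two of them on and off.

\begin{lemma}\label{lem:Z}
If a temporal relation $R$ is not preserved by $\pp$, then $(\Q;R,\Mp,\leq,<)$ pp-defines $\Zrel$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, some $t\notin R$ is locally in $R$. No tuple of $R$ satisfies all level conditions of $t$. Choose an inclusion-minimal set of these conditions that no tuple of $R$ satisfies. Since $t$ is locally in $R$, this set has at least two members, say $C_{S_1}$ and $C_{S_2}$, with $S_1$ below $S_2$. Let $\rho$ be the conjunction of $R$ with the other members. Then $\rho\wedge C_{S_1}$ and $\rho\wedge C_{S_2}$ are satisfiable, but $\rho\wedge C_{S_1}\wedge C_{S_2}$ is not.

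Let $X$ be the set of variables of $R$, and let $x_1,y_1,x_2,y_2$ be new. We claim that $\Zrel(x_1,y_1,x_2,y_2)$ is equivalent to
\[
y_1<y_2\ \wedge\ \exists X\,\bigg(\rho\wedge\bigwedge_{i=1,2}\Big(\bigwedge_{w\in S_i}\big(y_i\leq w\wedge\Mp(y_i,x_i,w)\big)\wedge\bigwedge_{w\in S_i^{\uparrow}}y_i<w\Big)\bigg).
\]
Both formulas require $y_1<y_2$, so assume this.
\begin{itemize}
\item If $x_1=y_1$ and $x_2=y_2$, then all variables of $S_i$ are forced to equal $y_i$, for $i=1,2$. This forces $C_{S_1}\wedge C_{S_2}$, so there is no witness for $X$.
\item If $x_2\neq y_2$, take a solution of $\rho\wedge C_{S_1}$. Move its value on $S_1$ to $y_1$, and all larger values above $y_2$. As $S_2\cup S_2^{\uparrow}\subseteq S_1^{\uparrow}$, this is a witness.
\item If $x_1\neq y_1$, take a solution of $\rho\wedge C_{S_2}$. Move it so that its value on $S_2$ is $y_2$ and all its values exceed $y_1$. This is a witness.\qedhere
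\end{itemize}
\end{proof}

An instance of \textsc{Set Splitting} consists of nonempty subsets $H_1,\dots,H_m$ of a finite set $Y$, with $m\geq1$. It is \emph{splittable} if $Y$ can be coloured with $1$ and $2$ so that every $H_j$ receives both colours. Deciding this is NP-complete \cite[Problem SP4]{GJ79}. If the instance is not splittable, then for every assignment $Y\to\Q$ and any two distinct rationals, some $H_j$ misses one of the two.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The formulas $\Mp(x,x,y)$ and $\forall z\,\Mp(x,y,z)$ define $x\geq y$ and $x\neq y$. So $\B$ qpp-defines $\leq$ and $<$, and by Lemma~\ref{lem:Z} also $\Zrel$.

Given an instance of \textsc{Set Splitting}, regard the elements of $Y$ as variables. Add two chains of variables $c^i_0,\dots,c^i_m$ for $i=1,2$, and form the sentence
\begin{equation}\label{eq:red}
\begin{split}
&\exists c^1_0\,c^2_0\ \forall Y\ \exists c^1_1\,c^2_1\cdots c^1_m\,c^2_m\\
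&\qquad\Big(\Zrel(c^1_m,c^1_0,c^2_m,c^2_0)\wedge\bigwedge_{i=1,2}\ \bigwedge_{j\in[m]}\Big(c^i_0\leq c^i_j\wedge\bigwedge_{y\in H_j}\Mp(c^i_{j-1},y,c^i_j)\Big)\Big).
\end{split}
\end{equation}
We show that it is true if and only if the instance is not splittable.

Given a splitting, the UP assigns the value of $c^i_0$ to all variables of colour $i$. By induction on $j$, the constraints force $c^i_j=c^i_0$ for both $i$. Then the $\Zrel$-constraint fails.

If there is no splitting, the EP begins with $c^1_0=1$ and $c^2_0=2$. After the moves of the UP, some $H_j$ misses some value $i\in\{1,2\}$. The EP sets $c^i_k=i$ for $k<j$ and $c^i_k=3$ for $k\geq j$, and keeps the other chain constant. Each constraint $\Mp(c^i_{j-1},y,c^i_j)$ at the jump holds because its first two arguments differ. Every other $\Mp$-constraint holds because its first and last arguments agree. The inequalities hold, and so does the $\Zrel$-constraint, since $c^i_m\neq c^i_0$.
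\end{proof}

\section{Open questions}

The arguments above do not settle the questions raised in~\cite{RSW24}. We recall two that are close to them.

\medskip\noindent\emph{Question 1:} The sentence \eqref{eq:red} uses only three quantifier blocks. Which hard OH structures have a QCSP in coNP, and are all the others PSPACE-hard?

\medskip\noindent\emph{Question 2:} By Theorem~\ref{thm:hard}, a temporal expansion of $(\Q;\Mp)$ with a tractable QCSP is preserved by $\pp$, unless $\mathrm{P}=\mathrm{NP}$. Is the QCSP for the clause $x\neq y\vee x\geq z\vee x>w$ in P, perhaps by an extension of Definition~\ref{def:prop}?

\appendix

\section{Proofs of the two earlier theorems}\label{app}

The results in this appendix are due to Chen and Wrona~\cite{CW12} and to Wrona~\cite{Wro14}. We give direct proofs to make the paper self-contained, and we claim no priority for the arguments.

\subsection{Proof of Theorem~\ref{thm:goh}}

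We eliminate variables in the style of Fourier and Motzkin; see~\cite{Kou92} for this technique in the presence of disequalities. Write $A\lhd B$ for the strict clause $\const(A)\wedge\const(B)\Rightarrow x<y$, where $x\in A$ and $y\in B$. We call $A$ and $B$ its \emph{sides}.

\begin{proof}[Proof of Theorem~\ref{thm:goh}]
Replace each constraint by a GOH definition. By nesting, we may assume that guards are added one at a time. Each conjunct is then a negative clause, a strict clause, or a formula $x\leq y\wedge(x\neq y\vee\psi)$. A plain inequality is the case where $\psi$ is the empty conjunction. Let $G$ be the digraph with an edge $(x,y)$ for each conjunct of the third kind.

If $G$ has a loop, replace the corresponding conjunct by the conjuncts of its $\psi$. If $G$ has a longer cycle, its variables must all be equal. In that case, reject if one of them other than the earliest is universal, and otherwise substitute the earliest for the others. Each step removes a guard or a variable. So we may assume that $G$ is acyclic.

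Let $v_1,\dots,v_n$ be the variables in prefix order. Let $\Gamma_n$ consist of the conjuncts that are negative or strict clauses, and the inequalities $x\leq y$ for the edges of $G$. An assignment satisfies such a set \emph{strictly} if it satisfies all clauses and makes all inequalities strict. The quantifier-free part entails $\Gamma_n$, and it holds whenever $\Gamma_n$ holds strictly.

We construct sets $\Gamma_i$ over $v_1,\dots,v_i$ with the following properties, where $Q$ is the quantifier of $v:=v_i$.
\begin{enumerate}
\item[(i)] $Qv\,\Gamma_i$ entails $\Gamma_{i-1}$.
\item[(ii)] If $\Gamma_{i-1}$ holds strictly, then $\Gamma_i$ holds strictly for some value of $v$ if $Q=\exists$, and for all values of $v$ if $Q=\forall$.
\end{enumerate}
The instance is then true if and only if the variable-free set $\Gamma_0$ does not contain $\bot$. Throughout, we delete literals $x\neq x$, and we rewrite $A\lhd B$ as $\neg\const(A\cup B)$ when $A$ and $B$ meet. Every inequality will come from a nonempty path in $G$, so its two variables are distinct.

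\smallskip
\emph{Case 1: $Q=\forall$.} Replace each $\gamma\in\Gamma_i$ containing $v$ by an equivalent of $\forall v\,\gamma$. An inequality becomes $\bot$. A clause $\neg\theta$ becomes $\neg\exists v\,\theta$, which is equivalent to a negative clause. A clause $A\lhd B$ with $v\in A$ becomes $(A\setminus\{v\})\lhd B$ if $A\neq\{v\}$, and $\neg\const(B)$ otherwise. The case $v\in B$ is symmetric. Properties (i) and (ii) are immediate.

\smallskip
\emph{Case 2: $Q=\exists$.} Call the members $x\leq v$ and $A\lhd\{v\}$ of $\Gamma_i$ \emph{lower bounds}, and the members $v\leq y$ and $\{v\}\lhd B$ \emph{upper bounds}. Delete all members containing $v$. For each pair of a lower and an upper bound, add $x\leq y$ if both are inequalities. Otherwise add $A\lhd B$, where an inequality contributes the side $\{x\}$ or $\{y\}$. Property (i) holds by transitivity.

For (ii), call a bound \emph{active} if its side other than $\{v\}$ is constant under the given assignment. Since the added formulas hold strictly, every active lower bound is strictly below every active upper bound. Give $v$ a value strictly between them that differs from all earlier values. This satisfies all bounds strictly. Every other deleted clause holds as soon as $v$ differs from all earlier variables.

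\smallskip
Each side in $\Gamma_i$ is a singleton or the restriction to $\{v_1,\dots,v_i\}$ of a side in $\Gamma_n$. So only polynomially many strict clauses and inequalities occur. In each step, an old negative clause yields at most one negative clause, and every other new negative clause comes from one of these polynomially many formulas. Hence the procedure takes polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nogoh}}

Fix an OH structure $\B$ that pp-defines neither $\Mp$ nor $\Mm$ and whose QCSP is not coNP-hard. These assumptions are invariant under reversing the order. We must show that $\B$ is GOH.

Let $\D(x,y,z)$ be the relation $x=y\Rightarrow x=z$. Then $\B$ does not pp-define $\D$, because $\QCSP(\Q;\D)$ is coNP-hard~\cite{BC10}. To see this hardness directly, note that $\forall z\,\D(x,y,z)$ defines $x\neq y$, and use the prefix of \eqref{eq:red} with the constraints
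\[
c^1_0\neq c^2_0,\qquad c^1_m=c^2_m,\qquad \D(c^i_{j-1},y,c^i_j)\quad(i\in\{1,2\},\ j\in[m],\ y\in H_j).
\]
Given a splitting, the UP forces both chains to be constant and wins. Without one, the EP wins by letting one chain jump to the constant value of the other.

The next lemma describes the effect of identifying two incomparable variables. Definitions of $\D$ like those in its proof appear in~\cite{BC10} and \cite[Theorem~13]{Wro21}.

\begin{lemma}\label{lem:merge}
Let $R$ be an OH relation that is pp-definable in $\B$. Suppose that each of $x<y$, $x=y$, $x>y$ holds in some tuple of $R$, and put $R':=R\wedge(x=y)$.
\begin{enumerate}
\item[(a)] If $R'\models x\geq v$, then $R\models x\geq v$, or $R\models y\geq v$, or $R'\models x>v$. The same holds with the order reversed.
\item[(b)] If $R'\models u\geq v$, then $R\models u\geq v$ or $R'\models u\geq x\geq v$.
\end{enumerate}
\end{lemma}

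\begin{proof}
(a) Suppose not, and let $T$ be the projection of $R$ to $(x,y,v)$. Then $T$ contains the constant triples, and $R$ has a tuple with $x<v$ and a tuple with $y<v$. Shift both so that $v=0$. Lemma~\ref{lem:mix} with $\min$ gives a tuple with $x,y<v$. Shift it so that $v=0$, and apply Lemma~\ref{lem:mix} with $\dpp$ to it and a tuple with $x<y$, or one with $y<x$. This shows that $T$ contains all triples with $x\neq y$ and $x,y<v$.

Now $\exists h\,(T(x,y,h)\wedge z\leq h)$ defines $\Mp(x,y,z)$, so $\B$ does not pp-define $\leq$. Consequently $R'\models x=v$, and $R$ entails neither $x\leq v$ nor $y\leq v$; otherwise a binary projection of $R'$ or $R$ would be $\leq$. The argument above, with the order reversed, shows that $T$ contains all triples with $x\neq y$ and $x,y>v$. But then
\[
\exists h,h'\,\big(T(x,y,h)\wedge T(x,y,h')\wedge T(h,h',z)\big)
\]
defines $\D(x,y,z)$. Indeed, for $x=y$ the constraints say $h=h'=z=x$, and for $x\neq y$ we can take distinct $h,h'$ above $x,y,z$. This is a contradiction.

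\smallskip
(b) Suppose not. Up to reversing the order and exchanging $u$ with $v$, the relation $R$ has a tuple $r$ with $x=y<v\leq u$ and a tuple $s$ with $u<v$. Shift $r$ so that $v=0$. Lemma~\ref{lem:mix} with $\dpp$, applied to $r$ and a tuple with $x<y$, gives a tuple with $x<y<u,v$. Shift this tuple so that $y=0$ and combine it with $s$ using $\pp$, to obtain $x<y<u<v$. In the same way we obtain $y<x<u<v$. So the projection $T$ of $R$ to $(x,y,u,v)$ contains all tuples with $x\neq y$ and $x,y<u<v$.

\smallskip
\emph{Case 1: $\B$ pp-defines neither $\leq$ nor $<$.} Consider a clause $\theta\Rightarrow w\geq w'$ in an OH definition of a relation $R_0$ of $\B$. Then $R_0\wedge\theta\models w=w'$, since otherwise its projection to $(w',w)$ is $\leq$ or $<$. So all relations of $\B$ are definable from equality, and $T$ is invariant under all permutations of $\Q$. Hence $T$ entails $x=y\Rightarrow u=v$, and it contains all injective tuples and all tuples with $x=y\neq u=v$. Then
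\[
\exists h_1,h_2,h_3\,\big(T(x,y,h_1,h_2)\wedge T(x,y,h_2,h_3)\wedge T(h_1,h_3,x,z)\big)
\]
defines $\D(x,y,z)$. Indeed, $x=y$ forces $h_1=h_2=h_3$ and thus $x=z$. Conversely, if $\D(x,y,z)$ holds, choose witnesses outside $\{x,y,z\}$. Take them all equal if $x=y$. Otherwise take $h_2\notin\{h_1,h_3\}$, with $h_1=h_3$ exactly when $x=z$. This is a contradiction.

\smallskip
\emph{Case 2: $\B$ pp-defines $\leq$ or $<$.} The formula $\exists u\forall w\exists v\,(T(x,y,u,v)\wedge w\leq v)$ defines $x\neq y$. So in either case $\B$ qpp-defines $<$, and therefore also
\[
T'(x,y,u,v)\;:\Leftrightarrow\;\exists u',v'\,\big(T(x,y,u',v')\wedge u'<u\wedge v<v'\big).
\]
This relation entails $x=y\Rightarrow u>v$. By the tuples found above, it is equivalent to this implication whenever $x,y<u,v$. Given an instance of \textsc{Set Splitting}, put $u_{2m+1}:=u_1$ and consider
\[
\exists c_1c_2\,\forall Y\,\exists u_1\cdots u_{2m}\Big(c_1<c_2\wedge\bigwedge_{j\in[m],\,y\in H_j}\big(T'(c_1,y,u_{2j-1},u_{2j})\wedge T'(c_2,y,u_{2j},u_{2j+1})\big)\Big).
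\]
Given a splitting, the UP forces $u_1>\dots>u_{2m}>u_1$ and wins. Without one, some inequality of this cycle is not triggered. The EP then satisfies all the others with values above $c_2$ and $Y$, and wins. So $\QCSP(\B)$ is coNP-hard, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogoh}]
We show by induction on the arity that every OH relation $R$ pp-definable in $\B$ has a GOH definition. Up to equivalence, there are only finitely many GOH formulas in the variables of $R$. It therefore suffices to derive a contradiction from a tuple $t\notin R$ that satisfies all GOH formulas entailed by $R$.

Let $\theta$ range over sets of equalities that hold in $t$. Each $R\wedge\theta$ is satisfiable, because $\neg\theta$ is GOH and fails in $t$. Call a pair of variables $(u,v)$ \emph{bad for} $\theta$ if
\[
R\wedge\theta\models u\geq v,\qquad \theta\not\models u=v,\qquad t(u)\leq t(v).
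\]
The tuple $t$ violates an OH clause entailed by $R$, and this clause is not negative. So some $\theta$ has a bad pair. Fix an inclusion-minimal such $\theta$, and call the classes of the equivalence relation it generates simply \emph{classes}.

Suppose that $\theta$ is empty, with bad pair $(u,v)$. By induction, identifying $u$ with $v$ in $R$ gives a relation with a GOH definition $\psi$. Then $R$ entails the GOH formula $v\leq u\wedge(v\neq u\vee\psi)$. So $t$ satisfies $u=v$ and $\psi$, contrary to $t\notin R$. Thus $\theta$ is nonempty.

Let $x=y$ be any member of $\theta$, and let $\theta'$ consist of the others. By minimality, $\theta'$ has no bad pair. In particular $\theta'\not\models x=y$, and $R\wedge\theta'$ entails neither $x\geq y$ nor $y\geq x$. So Lemma~\ref{lem:merge} applies to $R\wedge\theta'$. For every pair $(u,v)$ that is bad for $\theta$, part~(b) gives
\begin{equation}\label{eq:between}
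R\wedge\theta\models u\geq x\geq v.
\end{equation}
Since $t(u)\leq t(v)$ and $u,v$ lie in different classes, one of $(x,v)$ and $(u,x)$ is bad for $\theta$. In the first case, neither $(x,v)$ nor $(y,v)$ is bad for $\theta'$, so part~(a) gives $R\wedge\theta\models x>v$. In the second case, its reverse gives $R\wedge\theta\models u>x$. Thus
\begin{equation}\label{eq:strict}
R\wedge\theta\models u>v\quad\text{for every pair $(u,v)$ that is bad for $\theta$.}
\end{equation}

It follows that $R\wedge\theta$ entails no equality between variables of different classes, since one of the two orderings of such a pair would be bad. So the inequalities entailed by $R\wedge\theta$ partially order the classes. Take a bad pair $(u,v)$ and a maximal chain of classes from that of $v$ up to that of $u$. The value of $t$ cannot increase strictly at every step. We may therefore choose the bad pair so that no class lies strictly between the class $V$ of $v$ and the class $U$ of $u$.

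By \eqref{eq:between}, every equality of $\theta$ now lies within $U$ or within $V$. So $\theta$ is equivalent to $\const(U)\wedge\const(V)$. By \eqref{eq:strict}, $R$ entails the strict clause $V\lhd U$. This is a GOH formula that $t$ violates, a contradiction.
\end{proof}

\end{document}
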